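# Approximation Limits for Location Problems with Trees, Cables, and Tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willamowski and Bley gave approximation algorithms for two-stage stochastic location problems in which clients share trees, capacitated cables, or tours. Assuming P ≠ NP, we prove lower bounds for all three connection types.

For deterministic metric facility location with tree connections, which they showed to be MAX SNP-hard, we determine the approximation threshold. It is the root $\gamma_T=1.278\ldots$ of $\gamma=1+e^{-\gamma}$. No smaller factor is possible, which refutes the factor 1.217 stated in their report. A deterministic LP rounding algorithm attains every larger factor.

For the two-stage problems with unsplittable demands encoded in binary, we exclude the factor 1.617 for capacitated cables and the factor 1.933 for location routing. The previous bounds were 1.463 and 1.5. Both results hold even if all scenarios share one metric.

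## 1 Introduction

The approximability of metric uncapacitated facility location (UFL) is now settled. Guha and Khuller [9] proved a lower bound of $1.463\ldots$, the root of $\gamma=1+2e^{-\gamma}$. A recent rounding theorem of OpenAI [14] yields every larger factor, and Hajiaghayi et al. [10] attain the constant itself. Much less is known when clients share their connections.

Willamowski and Bley [18] studied shared connections in the two-stage stochastic model, for scenario metrics that are *order-preserving*. This means that each facility ranks the other facilities by distance in the same way in all scenarios. Up to an additive $\varepsilon$, they obtained the factors 2.375 for trees, 6.236 for capacitated cables, and 4.718 for tours. Their lower bounds for these problems come from UFL and from vehicle routing. They also singled out the deterministic tree problem and proved it MAX SNP-hard. We settle the approximability of that problem and raise the lower bounds for cables and tours.

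An instance of *facility location with tree connections* (UFL-T) consists of clients $\mathcal C$, facilities $\mathcal F$ with opening costs $f_i\ge0$, and a metric $c$ on $\mathcal C\cup\mathcal F$. As usual, distinct points may have distance zero. A solution opens a set $F\subseteq\mathcal F$ and covers the clients by trees on $F\cup\mathcal C$, each containing exactly one facility. It pays the facility cost $C_F=\sum_{i\in F}f_i$ and the service cost $C_S$, which is the total length of the trees.

In the two-stage problems, the input lists scenarios with their probabilities, metrics, demands, and second-stage opening costs. First-stage facilities are available in every scenario. Further facilities and the connections are chosen once the scenario is known, and $C_F$ and $C_S$ denote expected costs. We write tsUFL-T for the two-stage tree problem. The other two problems have a capacity $u$.

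- In *capacitated-cable facility location* (tsCCFL), every client sends its whole demand along a tree path to an open facility. An edge with total load $d$ needs $\lceil d/u\rceil$ cables, each costing the length of the edge.
- In *capacitated location routing* (tsCLR), demands are delivered by tours that contain one open facility and carry at most $u$. We treat the *unsplittable* variant, in which each client is served by a single tour.

The definition of tsCLR in [18] permits split deliveries. However, their algorithm never splits a demand of at most $u$, so its guarantee also holds for the unsplittable variant. The lower bound 1.5 that they quote from Golden and Wong [7] is a bound for unsplittable demands.

A *$(\gamma,\rho)$-approximation* is a polynomial-time algorithm whose cost is at most $\gamma C_F^*+\rho C_S^*$ for every feasible solution with costs $C_F^*$ and $C_S^*$. Our results are as follows, where all lower bounds assume P ≠ NP.

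| Problem | Lower bound in [18] | New lower bound | Excluded pairs $(\gamma,\rho)$ | Upper bound |
|---|---|---|---|---|
| UFL-T | MAX SNP-hard | $\gamma_T=1.278\ldots$ | $\rho<1+e^{-\gamma}$ | $\gamma_T+\varepsilon$ (new) |
| tsCCFL | 1.463 | 1.617 | $\rho<1.3+1.6e^{-\gamma}$ | $6.236+\varepsilon$ [18] |
| unsplittable tsCLR | 1.5 | 1.933 | $\rho<1.5+3e^{-\gamma}$ | $4.718+\varepsilon$ [18] |

The last two lower bounds use demands encoded in binary. For UFL-T, we also match the trade-off curve at every rational $\gamma\ge\gamma_T$.

Our reductions follow Guha and Khuller [9], in the bifactor form of Jain et al. [11]. The lower bound for trees is a direct adaptation, and the main work is to show that it is tight. Its constant has appeared before, for distances one and two [9] and in a guarantee for quasi-bipartite Steiner trees [17]. For cables and tours, we let each scenario contain a second hard problem, Partition, as used in [7]. Krishnaswamy and Sviridenko [13] previously combined two sources of hardness to pass 1.463 for multi-level facility location.

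Section 2 sets up the reductions and proves the lower bound for trees. Section 3 gives the matching algorithm. Sections 4 and 5 treat cables and tours, and Section 6 lists what remains open.

## 2 Hardness of Approximation

We start from the following known form of Feige's theorem [6]. The appendix derives this exact statement.

**Lemma 1** *For every fixed $\varepsilon>0$, a Boolean formula can be mapped in polynomial time to a set system $(X,\mathcal S)$ and an integer $N$ with the following properties. If the formula is satisfiable, then $N$ sets cover $X$. Otherwise, for every $t\ge0$, any $tN$ sets leave at least an $(e^{-t}-\varepsilon)$-fraction of $X$ uncovered.*

We may assume that every element lies in some set, since otherwise the formula is visibly unsatisfiable. The next lemma contains the calculation common to all three lower bounds.

**Lemma 2** *Let $Y,Z,R>0$ be constants. Suppose that, for every fixed $\varepsilon>0$ and rational $f>0$, a formula can be mapped in polynomial time to an instance of a location problem whose facilities are the sets of Lemma 1, each with first-stage cost $f/N$. Suppose also that the following holds when a set $F$ is opened in the first stage and nothing is opened later.*

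1. *If the formula is satisfiable and $F$ covers $X$, then service cost at most $Y$ is attainable.*
2. *If the formula is unsatisfiable and $F$ leaves a $\lambda$-fraction of $X$ uncovered, then the service cost is at least $Z+R\lambda$.*

*Then, unless P = NP, there is no $(\gamma,\rho)$-approximation with $\gamma\ge1$ and $0\le\rho<(Z+Re^{-\gamma})/Y$.*

*Proof.* For $f=Re^{-\gamma}$, the convex function $ft+Re^{-t}$ is minimized at $t=\gamma$. Hence
$$\min_{t\ge0}\,\bigl(ft+Z+Re^{-t}\bigr)>\gamma f+\rho Y .$$
By continuity, this remains true for a nearby rational $f$. Choose $\varepsilon$ so that the two sides differ by more than $R\varepsilon$. If there is a second stage, make its opening costs so large that any opening contributes more than $\gamma f+\rho Y$ to the expected cost.

For a satisfiable formula, a $(\gamma,\rho)$-approximation returns a solution of cost at most $\gamma f+\rho Y$. For an unsatisfiable formula, a solution that opens only $tN$ first-stage facilities costs at least $ft+Z+R(e^{-t}-\varepsilon)$, which is more. So the algorithm decides satisfiability. ∎

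**Theorem 3** *Unless P = NP, UFL-T has no $(\gamma,\rho)$-approximation with $\gamma\ge1$ and $\rho<1+e^{-\gamma}$. In particular, it cannot be approximated within any factor below $\gamma_T$.*

*Proof.* Let $\mathcal C=X$ and $\mathcal F=\mathcal S$. An element and a set containing it have distance $1/|X|$. All other pairs have distance $2/|X|$. This is a metric.

If $F$ covers $X$, then direct connections cost 1 in total. In an arbitrary solution, contract $F$ to a root and take a spanning tree of the resulting connected graph. Charge each client the edge to its parent. Every client pays at least $1/|X|$, and an uncovered client pays $2/|X|$. Thus Lemma 2 applies with $Y=Z=R=1$. ∎

Section 2 of [18] states that the quasi-bipartite Steiner tree algorithm of Byrka et al. [4] approximates UFL-T within 1.217. By Theorem 3, this would imply P = NP. The natural reduction joins each facility $i$ to a root by an edge of length $f_i$. It fails because a Steiner tree may branch at $i$ without buying that edge.

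## 3 Laminar Rounding Algorithm

We now show that Theorem 3 is tight. Fix a rational $\gamma\ge\gamma_T$ and put $\eta=e^{-\gamma}$, so that $1+\eta\le\gamma$. We write $a^+=\max\{a,0\}$ and $y(L)=\sum_{i\in L}y_i$.

For $r>0$, let $\mathcal P_r$ be the set of components of the graph on $\mathcal C$ that joins clients at distance at most $r$. A *cluster* is a pair $Q=(K,r)$ with $K\in\mathcal P_r$. For each facility $i$, fix a closest client $h(i)$. The *nearby* facilities and the *own* facilities of $Q$ are
$$B_Q=\{i\in\mathcal F: c(i,j)\le r\text{ for some }j\in K\},\qquad O_Q=\{i\in B_Q:h(i)\in K\}.$$
Let $\Delta>0$ be an upper bound on all distances. For $r\ge\Delta$, the only cluster has $B_Q=O_Q=\mathcal F$.

**Lemma 4** *The optimal service cost of a nonempty set $F\subseteq\mathcal F$ is*
$$\int_0^\Delta\bigl|\{K\in\mathcal P_r:F\cap B_{(K,r)}=\emptyset\}\bigr|\,dr .$$

*Proof.* Optimal trees correspond to a minimum spanning tree of the graph obtained by contracting $F$ to a root. By Kruskal's algorithm, the number of its edges longer than $r$ is one less than the number of components formed by edges of length at most $r$. The components not containing the root are exactly the sets counted by the integrand. ∎

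The *children* of a cluster $(K,r)$ are the clusters $(K',r/2)$ with $K'\subseteq K$. The next lemma is our only use of the triangle inequality.

**Lemma 5** *The sets $O_Q$ form a laminar family $\mathcal L$ that contains $\mathcal F$. If $Q'$ is a child of $Q$, then $B_{Q'}\subseteq O_Q$. If it is the only child, then also $B_{Q'}=O_{Q'}$.*

*Proof.* Consider clusters $(K_1,r_1)$ and $(K_2,r_2)$ with $r_1\le r_2$. Either $K_1\subseteq K_2$, and their own sets are nested, or $K_1\cap K_2=\emptyset$, and their own sets are disjoint.

Now let $Q'=(K',r/2)$ be a child of $Q=(K,r)$, and let $i\in B_{Q'}$. Some $j\in K'$ satisfies $c(i,h(i))\le c(i,j)\le r/2$. Hence $c(j,h(i))\le r$, so $h(i)\in K$ and $i\in O_Q$. If $Q'$ is the only child, then $K'=K$ and $i\in O_{Q'}$. ∎

### 3.1 Algorithm

For $y\in[0,1]^{\mathcal F}$ with $y(\mathcal F)\ge1$, define
$$C_F(y)=\sum_i f_iy_i,\qquad C_S(y)=\int_0^\Delta\sum_{K\in\mathcal P_r}\bigl(1-y(B_{(K,r)})\bigr)^+dr .$$
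The sets in the integrand change only when $r$ passes a distance of the instance. Minimizing $\gamma C_F(y)+(1+\eta)C_S(y)$ is therefore a linear program of polynomial size. By Lemma 4, it is a relaxation of UFL-T with these two weights. The irrational weight causes no difficulty: by the transcendence measure of $e$, a rational approximation with polynomially many bits has the same optimal vertices. For the plain approximation factor, it suffices to minimize $C_F(y)+C_S(y)$.

We scale the LP solution, as in [3], and apply pipage rounding [1] along $\mathcal L$. Rounding along a laminar family was used for fault-tolerant facility location in [5]. The sets of $\mathcal L$ are processed by increasing size. For the current vector $z$, each cluster has the estimator
$$E_Q(z)=\begin{cases}(1-z(O_Q))^+\prod_{i\in B_Q\setminus O_Q}(1-z_i)&\text{until }O_Q\text{ is finished},\\[2pt] \prod_{i\in B_Q}(1-z_i)&\text{afterwards}.\end{cases}$$
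The rounding is guided by
$$\Phi(z)=\sum_i f_iz_i+\int_0^\Delta\sum_{K\in\mathcal P_r}E_{(K,r)}(z)\,dr .$$

> **Input:** An instance of UFL-T.
> **Output:** A set $F$ of open facilities and trees serving all clients.
>
> 1. Compute an optimal LP solution $y$ and set $z_i:=\min\{1,\gamma y_i\}$.
> 2. For each $L\in\mathcal L$, in order of nondecreasing size:
>    - While $L$ has two fractional coordinates, shift value between them until one is integral. Use the direction that gives the smaller $\Phi$.
>    - Mark $L$ as finished.
> 3. If a fractional coordinate remains, round it in the direction that gives the smaller $\Phi$.
> 4. Open $F=\{i:z_i=1\}$ and connect the clients optimally.
>
> **Laminar Rounding**

Every shift makes a coordinate integral, so the running time is polynomial.

### 3.2 Analysis

For a cluster $Q$, put $p_Q=\min\{1,y(O_Q)\}$ and $v_Q=\min\{1,y(B_Q)\}$. Define
$$\psi(p)=(1-\gamma p)^+e^{\gamma p}\qquad(0\le p\le1).$$
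This function is nonincreasing, with $\psi(0)=1$ and $\psi(1)=0$.

**Lemma 6** *Laminar Rounding returns a feasible solution of cost at most*
$$\gamma C_F(y)+\int_0^\Delta\sum_{K\in\mathcal P_r}\psi(p_{(K,r)})\,e^{-\gamma v_{(K,r)}}\,dr .$$

*Proof.* Consider a shift by $\tau$ between coordinates $i,i'\in L$. An unfinished own set either contains $L$ or is disjoint from it, so its total value does not change. Each estimator is therefore an affine function of $\tau$ or a nonnegative multiple of $(1-z_i-\tau)(1-z_{i'}+\tau)$. Thus $\Phi$ is concave in $\tau$, and one of the two extreme shifts does not increase it.

When $O_Q$ is marked as finished, it has at most one fractional coordinate. The two expressions for $E_Q$ agree at that moment. In Step 3, $\Phi$ is affine in the remaining coordinate. Hence $\Phi$ never increases.

After Step 2 we still have $z(\mathcal F)\ge1$, and at most one coordinate is fractional. So $F\ne\emptyset$, and by Lemma 4 the final value of $\Phi$ is the cost of the solution.

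It remains to bound the initial estimators. If $\gamma y(O_Q)\ge1$, then $z(O_Q)\ge1$ and $E_Q=0$. Otherwise $z(O_Q)=\gamma p_Q$, and $1-z_i\le e^{-\gamma y_i}$ gives
$$E_Q\le(1-\gamma p_Q)\,e^{-\gamma(y(B_Q)-p_Q)}\le\psi(p_Q)e^{-\gamma v_Q}. \qquad ∎$$

We compare this bound with the LP through the *excess*
$$D(Q)=\psi(p_Q)e^{-\gamma v_Q}-(1+\eta)(1-v_Q).$$
A single cluster can have positive excess, for example when $p_Q=0$ and $v_Q=1$. We show that its descendants always compensate for this. Three elementary inequalities are needed.

**Lemma 7** *For all $p,v\in[0,1]$,*
$$\psi(v)\le2(1-v),\tag{1}$$
$$\psi(v)e^{-\gamma v}-(1+\eta)(1-v)\le-\eta\psi(v),\tag{2}$$
$$\psi(p)e^{-\gamma v}-(1+\eta)(1-v)-\eta\psi(p)\le-\eta\psi(v).\tag{3}$$

*Proof.* Inequality (1) is immediate if $v\le1/2$ or $v\ge1/\gamma$. Otherwise $\psi(v)\le e(1-\gamma v)$, and $\gamma>1.278$ gives
$$2(1-v)-e(1-\gamma v)=(e\gamma-2)v-(e-2)\ge e\gamma/2+1-e>0 .$$

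Inequality (2) is immediate if $v\ge1/\gamma$. Otherwise its left-hand side equals $-\eta-(\gamma-1-\eta)v$, which is at most $-\eta\le-\eta\psi(v)$.

For (3), convexity gives $0\le e^{-\gamma v}-\eta\le(1-\eta)(1-v)$. Since $\psi(p)\le1$, the left-hand side of (3) is at most $-2\eta(1-v)$. Now apply (1). ∎

For $Q=(K,r)$, let
$$A(Q)=\sum_{\ell\ge1}2^{-\ell}\sum_{K'\in\mathcal P_{r/2^\ell},\ K'\subseteq K}D(K',r/2^\ell)$$
be the discounted excess of its descendants. The series converges absolutely and satisfies
$$A(Q)=\frac12\sum_{Q'\text{ child of }Q}\bigl(D(Q')+A(Q')\bigr).\tag{4}$$

**Lemma 8** *Every cluster $Q$ satisfies*
$$A(Q)\le-\eta\psi(p_Q)\qquad\text{and}\qquad D(Q)+A(Q)\le-\eta\psi(v_Q).$$

*Proof.* The second inequality follows from the first and (3). We prove the first by induction on the number of halvings that bring $r$ below every positive distance.

If $r$ is already below every positive distance, then $Q$ has exactly one descendant at each depth, with the same sets $K$, $B_Q$, and $O_Q$. Hence $A(Q)=D(Q)$. Lemma 5 gives $p_Q=v_Q$, so the claim is (2).

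For the induction step, Lemma 5 gives $v_{Q'}\le p_Q$ for every child $Q'$. Therefore $\psi(v_{Q'})\ge\psi(p_Q)$.

**Case 1:** $Q$ has at least two children. By induction, each summand in (4) is at most $-\eta\psi(v_{Q'})\le-\eta\psi(p_Q)\le0$. There are at least two summands, so the claim follows.

**Case 2:** $Q$ has one child $Q'$. Lemma 5 gives $p_{Q'}=v_{Q'}$. Thus $D(Q')\le-\eta\psi(v_{Q'})$ by (2), and $A(Q')\le-\eta\psi(v_{Q'})$ by induction. Again (4) gives the claim. ∎

**Theorem 9** *For every fixed rational $\gamma\ge\gamma_T$, Laminar Rounding is a deterministic $(\gamma,1+e^{-\gamma})$-approximation for UFL-T. In particular, UFL-T has a $(\gamma_T+\varepsilon)$-approximation for every $\varepsilon>0$.*

*Proof.* Let $g(r)=\sum_{K\in\mathcal P_r}D(K,r)$. This function is bounded and vanishes for $r\ge\Delta$. Splitting $(0,2\Delta]$ into dyadic intervals and applying Lemma 8 yields
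$$\int_0^{\Delta}g(r)\,dr=\int_\Delta^{2\Delta}\sum_{\ell\ge0}2^{-\ell}g(r/2^\ell)\,dr=\int_\Delta^{2\Delta}\bigl(D(\mathcal C,r)+A(\mathcal C,r)\bigr)\,dr\le0 .$$
By Lemma 6, the solution costs at most $\gamma C_F(y)+(1+\eta)C_S(y)$. The first claim follows from the optimality of $y$, and the second from $1+\eta\le\gamma$. ∎

Local search gives $2.375+\varepsilon$ for UFL-T [18], and $3+\varepsilon$ for the related $k$-median forest problem [8]. Since tsUFL-T is hard to approximate within 1.463 [18], Theorem 9 also supplies a proof of the gap between the deterministic and the stochastic tree problem that was asserted there.

## 4 Two-Stage Capacitated-Cable Facility Location

For the capacitated problems, we encode the same formula twice. One encoding is the set system of Lemma 1. The other is a Partition instance [12] with positive integers $a_1,\ldots,a_n$ of sum $2\Omega$. Some subset has sum $\Omega$ if and only if the formula is satisfiable. We may assume that no integer exceeds $\Omega$.

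### 4.1 Construction

A *gadget* is a connected graph with edge lengths and a root $s$, all of whose incident edges have the same length $\alpha$. Clients with demands are located at the other vertices.

**Definition 10** *The two-stage instance* generated *by a gadget uses the shortest-path metric of the following graph $H$ in every scenario.*

- *Each set $i\in\mathcal S$ is a facility. Any two facilities are joined by an edge of length $2\alpha$.*
- *For each $x\in X$, there is a copy of the gadget without its root. Every facility $i\ni x$ is attached to this copy in the same way as the root was.*

*There is one scenario of probability $1/|X|$ for each $x\in X$. In it, the clients of copy $x$ have their gadget demands and all other demands are zero. Opening costs are as in Lemma 2.*

Fix an integer $q\ge2$, and put $M=2q+1$ and $u=M\Omega+q$. The *cable gadget* is a cycle. Its root $s$ is joined to two *hubs* by edges of length $\alpha=2$. Each hub is joined to a common *center* by an *arm*, which is a path of $q$ edges of length $1/q$. There are three kinds of clients:

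- the center has $n$ *items* with demands $Ma_1,\ldots,Ma_n$;
- each of the $2(q-1)$ inner vertices of the arms has a client with demand 1;
- each hub has a client with demand $u+1$.

The total demand is exactly $4u$. The inner clients force cables onto both arms, and the hub clients make it expensive to use only one root edge.

### 4.2 Analysis

A *routing* of the gadget gives each client a walk that ends on its first visit to $s$. It also installs enough cables on each edge for the total demand crossing it.

**Lemma 11** *If the Partition instance is solvable, then the cable gadget can be served by a tree of cost 10. Otherwise, every routing costs at least $13-1/q$.*

*Proof.* Given a solution of Partition, gather each of its two groups of items at zero cost and send it along one arm. An arm edge carries at most $M\Omega+q-1<u$, and each root edge carries exactly $2u$. The arms cost 2 and the four root cables cost 8.

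Now suppose that Partition has no solution. At least four cables are needed on the root edges.

**Case 1:** There are at least five root cables, costing at least 10. Suppose that each arm has an edge with at most one cable. Every item crosses one of these two edges. The items then form two groups, each of demand at most $u<M(\Omega+1)$, which solves Partition. Hence one arm has at least two cables on all its edges.

The other arm has at most one edge without a cable, because two such edges would cut off a client. So the arms cost at least $3-1/q$.

**Case 2:** There are exactly four root cables. They cost 8 and are all full. Consider the clients whose walks end with the first root edge. Let $W$ be the sum of the integers $a_l$ of the items among them, and let $b\le2q$ be the number of the remaining ones. Every demand other than an item is congruent to 1 modulo $u$. Hence
$$MW+b=\kappa u=\kappa M\Omega+\kappa q$$
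for an integer $\kappa$. Since $0\le MW+b\le2u$, we have $\kappa\in\{0,1,2\}$. Both $b$ and $\kappa q$ lie in $\{0,\ldots,M-1\}$, so $b=\kappa q$ and $W=\kappa\Omega$.

The value $\kappa=1$ would solve Partition. Therefore either no client or every client uses the first root edge. In both cases, one hub client crosses both arms. Each edge of its own arm carries more than $u$. Each edge of the other arm also carries all items, so its load is at least $u+1+2M\Omega>2u$. The arms thus cost at least $2+3=5$. ∎

**Theorem 12** *Unless P = NP, tsCCFL with demands encoded in binary has no $(\gamma,\rho)$-approximation with $\gamma\ge1$ and $\rho<1.3+1.6e^{-\gamma}$. In particular, it has no 1.617-approximation. This holds even if all scenarios have the same metric.*

*Proof.* Take the instance generated by the cable gadget. If the formula is satisfiable and $F$ covers $X$, then every scenario has service cost at most 10 by Lemma 11.

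Suppose that the formula is unsatisfiable, and consider a solution in scenario $x$. Move the cables and the flow of each of its edges onto a shortest path in $H$. This preserves the cost and the capacity constraints, and it gives each client of copy $x$ a walk to an open facility.

Call an edge of $H$ *local* if it has an endpoint in copy $x$. Cut each walk at the first facility it visits, and identify all facilities containing $x$ with $s$. The result is a routing of the gadget. By Lemma 11, the cables on local edges cost at least $13-1/q$.

If $x$ is uncovered, then every walk ends at a facility that does not contain $x$. Consider the part of the walk after its last visit to a facility containing $x$. It uses no local edge and has length at least $2\alpha=4$. The total demand is $4u$, so the cables on nonlocal edges cost at least 16.

Thus Lemma 2 applies with $Y=10$, $Z=13-1/q$, and $R=16$. A sufficiently large constant $q$ gives the first claim. The second follows from $1.617<1.3+1.6e^{-1.617}$. ∎

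In view of [10], tsCCFL is therefore strictly harder to approximate than UFL, unless P = NP. For its deterministic version, the algorithm of Ravi and Sinha [15] pays twice a UFL factor plus a Steiner tree factor.

## 5 Two-Stage Capacitated Location Routing

For tours, the gadget is the Partition construction behind the bound of Golden and Wong [7]. Here the two losses multiply: the additional vehicle also has to travel to the more distant facility.

**Theorem 13** *Unless P = NP, unsplittable tsCLR with demands encoded in binary has no $(\gamma,\rho)$-approximation with $\gamma\ge1$ and $\rho<1.5+3e^{-\gamma}$. In particular, it has no 1.933-approximation. This holds even if all scenarios have the same metric.*

*Proof.* Let the gadget be a single edge of length $\alpha=1$. One end is the root, and the other has $n$ clients with demands $a_1,\ldots,a_n$. Set $u=\Omega$ and take the generated instance. The clients of copy $x$ have distance 1 from each facility containing $x$ and distance 3 from every other facility.

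If the formula is satisfiable and $F$ covers $X$, then each scenario is served by two tours of length 2.

If the formula is unsatisfiable, then each scenario $x$ needs at least three tours that visit copy $x$. Each has length at least 2, and at least 6 if $x$ is uncovered. Thus Lemma 2 applies with $Y=4$, $Z=6$, and $R=12$. Finally, $1.933<1.5+3e^{-1.933}$. ∎

The proof uses the scenarios to keep the copies apart. In a deterministic instance, one additional tour could collect the leftover clients of many copies. For deterministic unsplittable location routing, Zhao et al. [19] give a 4.169-approximation.

## 6 Conclusion

Assuming P ≠ NP, the approximation threshold of UFL-T is $\gamma_T=1.278\ldots$, and $1+e^{-\gamma}$ is the optimal service factor for every rational facility factor $\gamma\ge\gamma_T$. With unsplittable demands, the guarantees of [18] for cables and tours cannot be improved to 1.617 and 1.933, even for a single metric.

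We do not determine the thresholds of the two-stage problems. Our bounds for them rely on large unsplittable demands, so they do not cover unit demands or split deliveries. We also leave open whether the service factor $1+e^{-\gamma}$ is attainable for UFL-T when $1\le\gamma<\gamma_T$.

## Appendix

### Solving the Weighted LP

We justify the treatment of the irrational weight in Section 3.1 by an elementary argument. The proof of Theorem 9 shows that every feasible $y$ is rounded to a solution of cost at most $\gamma C_F(y)+(1+\eta)C_S(y)$. The rounding itself uses only the rational number $\gamma$.

The optimal vertex for $\gamma C_F(y)+\theta C_S(y)$ changes only at rational values of $\theta$ with polynomial encoding length. So it suffices to find polynomially many rational values of $\theta$, one of which yields an optimal vertex for $\theta=1+\eta$.

Compute rationals $\theta_1<1+\eta<\theta_2$ that are not breakpoints and are so close that at most one breakpoint lies between them. Polynomially many bits suffice. Since $1+\eta$ is irrational, it is not a breakpoint, so it lies in the same interval between breakpoints as $\theta_1$ or as $\theta_2$. We round an optimal vertex for each of these two values and return the cheaper result. This argument needs no transcendence measure.

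### Proof of Lemma 1

The construction is Feige's [6]. We use the following consequence of the PCP theorem and parallel repetition [2,6,16]. A *label cover* instance is a biregular bipartite graph with sides $U$ and $W$ and a map $\pi_{vw}:\Sigma\to\Gamma$ for each edge. A labeling satisfies an edge $vw$ if $\pi_{vw}$ sends the label of $v$ to that of $w$. For every $\delta>0$, there are constant alphabets and a polynomial-time reduction from satisfiability with the following property. For satisfiable formulas, all edges can be satisfied. Otherwise, at most a $\delta$-fraction can be satisfied.

*Proof.* Fix an integer $k\ge2$. The elements of $X$ are the tuples $(w,v_1,\ldots,v_k,\varphi)$, where $v_1,\ldots,v_k$ are neighbors of $w\in W$, possibly with repetitions, and $\varphi:\Gamma\to\{1,\ldots,k\}$ is arbitrary. For each $(v,\sigma)\in U\times\Sigma$ there is a set. It contains the tuples for which some index $j$ satisfies $v_j=v$ and $\varphi(\pi_{vw}(\sigma))=j$. Put $N=|U|$.

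Given a labeling that satisfies all edges, choose for each $v\in U$ the set of its label. A tuple is then covered by the set chosen for $v_j$, where $j$ is the image under $\varphi$ of the label of $w$.

Now suppose that the formula is unsatisfiable. A choice of $tN$ sets defines lists $L_v\subseteq\Sigma$ of average size $t$. We may assume $t\le\ln(1/\varepsilon)$, as the claim is trivial otherwise. Draw an element uniformly at random, and note that each $v_j$ is uniform in $U$. For a parameter $J$, call the element *good* if all lists $L_{v_j}$ have size at most $J$ and the sets $\pi_{v_jw}(L_{v_j})$ are pairwise disjoint.

By Markov's inequality, one of the lists is too large with probability at most $kt/J$. For two fixed distinct indices, the probability that both lists have size at most $J$ and their images meet is at most $J^2\delta$. To see this, label each $v$ by a random member of its list. Independently, label each $w$ by the image of a random member of the list of a random neighbor, using arbitrary labels for empty lists. The expected fraction of satisfied edges is at least the probability in question divided by $J^2$.

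Goodness does not depend on $\varphi$. For a good choice of $w,v_1,\ldots,v_k$, the element is uncovered with probability at least $(1-1/k)^{\sum_j|L_{v_j}|}$. By Jensen's inequality, the uncovered fraction is therefore at least
$$(1-1/k)^{kt}-kt/J-k^2J^2\delta .$$
Choose $k$ large, then $J$ large, and then $\delta$ small. The bound is then at least $e^{-t}-\varepsilon$ for all $t\le\ln(1/\varepsilon)$. ∎
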